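# The Mean-Field Edge of Chaos of Continuous Random Networks Is Hard to Decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zúñiga-Galindo derived mean-field equations for continuous random networks with a Gaussian coupling kernel. From their stationary solutions he obtained a condition for chaos, through the Lyapunov exponent of the double-copy system. We prove lower bounds for extending such a condition to general kernels. Our networks live on the $p$-adic integers. The neurons are identical, with activation $\tanh$, weak locally constant noise and no input. The couplings are independent centered Gaussians whose variances depend only on the two populations they join. With finitely many populations, we construct a network whose stationary solutions all have negative exponent although the solution started from rest has positive exponent, and a network with the signs reversed. We prove that it is NP-hard to decide whether some stationary solution has negative exponent, and PSPACE-hard to decide the sign for the solution started from rest. For self-similar networks with infinitely many populations, whose covariance operator is not trace class, the last question is undecidable. All results concern the mean-field equations.

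## 1. Introduction

This article concerns the continuous random networks

$$\partial_t h(x,t)=-\gamma h(x,t)+\int_\Omega J(x,y)\,\phi(h(y,t))\,dy+\eta(x,t),\tag{1}$$

where $J$ is a centered Gaussian kernel and $\eta$ is a Gaussian noise. Zúñiga-Galindo [18] derived mean-field and double-copy equations for (1), allowing $J$ an arbitrary trace-class covariance. He then assumed invariance under time translations, treated the position as a parameter, and formally adapted the method of Sompolinsky, Crisanti and Sommers [15]. This gives the condition $\langle\phi'(h)^2\rangle\ge\gamma^2$ for chaos. A rigorous determination of the Lyapunov exponent is left open in [18, Sections 5 and 10].

One may hope that a general kernel requires only a more elaborate condition, such as an inequality for the top eigenvalue of an operator built from a stationary solution. We show that this hope fails in two ways, for every sufficiently weak positive noise.

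First, the stationary solutions can all give the wrong sign for the network started from rest (Theorem 1). Second, deciding the sign is NP-hard within the stationary ansatz and PSPACE-hard without it (Theorem 2). Both results hold for covariance operators of finite rank. If we leave the trace class and allow self-similar kernels on $\mathbb Z_p$, the sign becomes undecidable. In every case the exponent stays a fixed distance from zero.

The proofs make the mean-field equations compute. The difficulty is that these equations have no apparent inhibition: the couplings have mean zero, and the only parameters are nonnegative variances. We obtain inhibition from time scales. A fluctuating signal saturates a population and masks a slower signal, and a chain of leaky neurons then removes the mask.

## 2. Related work

### 2.1. Conditions for chaos

The double-copy method comes from [15]. It was extended to noisy networks with one population in [9] (discrete time) and [11] (continuous time). Aljadeff, Stern and Sharpee [1] studied our model without noise, and found that the silent state loses stability when the top eigenvalue of the variance matrix passes one. Conditions for other architectures appear in [7, 8]. The recent articles [4, 17] treat the whole Lyapunov spectrum.

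### 2.2. Mean-field theory with several populations

Faugeras, Touboul and Cessac [6] proved well-posedness of the mean-field equations. Cabana and Touboul [3] derived them as large-network limits and found oscillations in networks with nonzero mean couplings. Fluctuating population variances also arise from correlated couplings [12].

### 2.3. Hardness and undecidability

Networks with prescribed signed weights can simulate Turing machines [14], and their stability is undecidable [2]. Lyapunov exponents of prescribed pairs of matrices are hard to approximate [16]. Those constructions choose individual weights, which we cannot do. We know of no earlier hardness result for the mean-field exponent of a random network.

We borrow three ideas. Letting a computation select one of two phases follows [5]. Our threshold element uses the order-to-chaos transition of deep feedforward networks found by Poole et al. [10]. Clocked sampling, and reading a latch through a raised threshold, are standard in circuit design.

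## 3. The mean-field equations and the double-copy system

We rescale time so that $\gamma=1$. Throughout, $\phi\in C^3(\mathbb R)$ is odd, has bounded second and third derivatives, and satisfies

$$|\phi|\le1,\qquad \phi'>0,\qquad \phi'(0)=1,\qquad \phi''\le0\ \text{ on }[0,\infty).$$

The basic example is $\phi=\tanh$.

### 3.1. Networks with a variance profile

A *profile* is a nonnegative matrix $M=(M_{ab})$ with bounded row sums, indexed by a finite or countable set of *populations*. Assign disjoint balls of $\mathbb Z_p$ to the populations, and cut each into $N$ equal balls, called *sites*. For sites $I,I'$ in populations $a,b$, put $J=J_{II'}/|I'|$ on $I\times I'$. Here $|I'|$ is the Haar measure, and the $J_{II'}$ are independent centered Gaussians of variance $M_{ab}/N$. If $M$ is finite, the covariance operator of $J$ has finite rank.

A spatially white noise would leave $\phi(h)$ undefined. We therefore take $\eta$ constant on each site, independent between sites, and white in time with intensity $\sigma^2$.

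Let $K_J$ be the covariance kernel of $J$. The equation of [18, Section 8], closed by averaging over a centered Gaussian field of covariance $G$, is

$$(\partial_t+1)(\partial_s+1)G(x,x',t,s)=\iint K_J(x,y,x',y')\langle\phi(h(y,t))\phi(h(y',s))\rangle\,dy\,dy'+\langle\eta(x,t)\eta(x',s)\rangle .$$

By a *covariance* we mean a bounded, continuous, positive semidefinite kernel on $\mathbb R^2$. If $Z$ is a centered Gaussian process with covariance $X$, set

$$F[X](t,s)=\mathbb E\,\phi(Z_t)\phi(Z_s),\qquad D[X](t,s)=\mathbb E\,\phi'(Z_t)\phi'(Z_s).$$

Also set

$$\mathcal LX(t,s)=\int_0^\infty\!\!\int_0^\infty e^{-u-v}X(t-u,s-v)\,du\,dv .$$

Distinct sites are uncorrelated, and the covariance $G_a$ at a site of population $a$ solves

$$G_a=\mathcal L\sum_bM_{ab}F[G_b]+\sigma^2\mathcal N.\tag{2}$$

These are the usual equations for several populations, and they do not depend on $N$. We consider two kinds of solution.

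- The *solution from rest* corresponds to $h(\cdot,0)=0$. Here $\mathcal N=\frac12(e^{-|t-s|}-e^{-t-s})$ on $[0,\infty)^2$, and $\mathcal N$ and $G_a$ vanish elsewhere. Picard iteration gives existence and uniqueness.
- A *stationary solution* consists of covariances depending only on $t-s$. Here $\mathcal N=\frac12e^{-|t-s|}$.

### 3.2. The Lyapunov exponent

Let $e_\mu(t,s)=e^{-\mu(t+s)}$ on $[0,\infty)^2$, and $e_\mu=0$ elsewhere. Take two copies of the network with the same $J$ and $\eta$, and perturb them independently at time zero. As in [18, Section 10.1], the linearized difference between their autocovariance and their cross-covariance solves

$$k_a=e_1+\mathcal L\sum_bM_{ab}\,D[G_b]\,k_b,\tag{3}$$

with $k_a=0$ outside $[0,\infty)^2$. Products of kernels are pointwise. This Volterra equation has a unique solution that is locally bounded uniformly in $a$, and that solution is nonnegative. The *double-copy exponent* is

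$$\lambda=\limsup_{t\to\infty}\frac1{2t}\log\sup_a k_a(t,t).$$

## 4. The edge of chaos

There are constants $\sigma_0,\mu>0$, depending only on $\phi$, and for each $\sigma\in(0,\sigma_0)$ a finite set $\mathcal V$ of nonnegative rationals, for which the two theorems below hold. Fix such a $\sigma$.

A profile is *admissible* if its entries lie in $\mathcal V$ and each row has at most four nonzero entries. A solution is *ordered* if $\lambda\le-\mu$, and *chaotic* if $\lambda\ge1$.

**Theorem 1.** *There are finite admissible profiles $M'$ and $M''$, both having stationary solutions, with the following properties.*

1. *For $M'$, every stationary solution is ordered and the solution from rest is chaotic.*
2. *For $M''$, every stationary solution is chaotic and the solution from rest is ordered.*

A profile is *self-similar* if its populations form a finite core and a sequence of cells, each a copy of one finite set, wired as follows. The core receives input only from itself and cell 1. Cell $n$ receives input only from the core and cells $n-1,n,n+1$, with entries independent of $n\ge2$. Such a profile has a finite description. Placing cell $n$ on the sphere $|x|_p=p^{-n}$ makes the wiring invariant under $x\mapsto px$ near the origin.

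**Theorem 2.**

1. *It is NP-hard to distinguish finite admissible profiles that have an ordered stationary solution from those whose stationary solutions are all chaotic.*
2. *It is PSPACE-hard to distinguish finite admissible profiles whose solution from rest is ordered from those whose solution from rest is chaotic.*
3. *No algorithm makes the distinction in part 2 for self-similar admissible profiles.*

## 5. The road map

Section 6 describes how a circuit is turned into a profile, and Section 7 discusses the scope of the results. The proofs are in the appendices. Appendix A constructs filters and noise sources, Appendix B a threshold detector, and Appendix C gates and a clock. Appendix D shows that the state of one gate determines the sign of $\lambda$. Appendix E proves the theorems.

## 6. Circuits in the mean-field equations

### 6.1. Filters and sources

Let $w_n(u)=u^{n-1}e^{-u}/(n-1)!$ for $u>0$, and $w_n(u)=0$ otherwise. Then $\mathcal L^n$ is convolution with $w_n\otimes w_n$. It delays a signal by $n$ and averages it over a time of order $\sqrt n$. The *source*

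$$S_n=\|w_n\|_2^{-2}\,\mathcal L^{n-1}\mathcal N$$

is filtered noise with limiting variance one and correlation time of order $\sqrt n$. Lemma A.3 realizes terms $m\mathcal L^nF[G_b]$ and $mS_n$ by chains of auxiliary populations. We write $\doteq$ for equality up to a uniform error $O(\sigma)$.

### 6.2. The profile of a circuit

A *circuit* is a finite or countable set of gates, one of which is the output $z$. Each gate $i$ has a delay $\ell_i\in\{L,10L,16L,17L\}$ and a set $P_i$ of at most three inputs. An input is a gate $j$ or its *weak copy* $j^\sharp$.

Gate $i$ has a population $u_i$ with

$$G_{u_i}\doteq\kappa S_{\ell_i}+\kappa^{-2}\sum_{j\in P_i}W_j,\qquad X_i:=\frac\alpha\kappa\,\mathcal L^{\ell_i}F[G_{u_i}],\qquad X_{i^\sharp}:=\tfrac23X_i.\tag{4}$$

Each gate or weak copy $j$ has its own *detector*. This consists of $r+1$ populations, where $r=r_1+r_2$, whose covariances satisfy

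$$G_0\doteq S_{n_1},\qquad G_l\doteq2\mathcal LF[G_{l-1}]+1_{l\le r_1}(X_j+\theta S_{n_3}),\qquad W_j:=\mathcal L^{n_2}F[G_r].\tag{5}$$

Finally, there is one *readout* population $o$ with

$$G_o\doteq g\,\mathcal LF[G_o]+g'W_z.\tag{6}$$

Put $q_j(t)=X_j(t,t)$ and $\epsilon=\kappa^4$. We call $j$ *high* at time $t$ if $q_j(t)\ge\theta+\epsilon$, and *low* if $q_j(t)\le\theta-\epsilon$. A gate is *open* if all its inputs are low, and *closed* if some input is high.

The constants $\theta,\alpha,g,g'$ depend only on $\phi$. After them we choose $\kappa$ small, then the detector, then $L$ large, and finally $\mu$ and $\sigma_0$. No constant depends on the circuit.

### 6.3. The mechanism

If $j$ is high, the first $r_1$ layers of its detector forget the fast source $S_{n_1}$. The remaining signal is slow enough to pass the filter $\mathcal L^{n_2}$. If $j$ is low, some fast noise survives, the next $r_2$ layers make it dominant, and the filter removes it.

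A large $W_j$ saturates $u_i$ and masks the slow source $S_{\ell_i}$, while $W_j$ itself is too fast to pass $\mathcal L^{\ell_i}$. Each gate therefore computes a delayed NOR. The readout is chaotic unless $W_z$ saturates it.

## 7. Discussion

Continuous time is essential. For a finite profile in discrete time, the variances obey

$$q_a(t+1)=\sum_bM_{ab}\,\mathbb E\,\phi\big(\sqrt{q_b(t)}\,Z\big)^2+\sigma^2,$$

with $Z$ standard normal. From rest they increase to a limit $q^*$. The exponent is then half the logarithm of the spectral radius of the matrix $\big(M_{ab}\,\mathbb E\,\phi'(\sqrt{q_b^*}Z)^2\big)$.

Our gates use a very large constant number of populations. The theorems therefore do not exclude simple conditions for a few populations, or for translation-invariant kernels such as the toy model of [18]. They concern the exponent defined by (3), and make no assertion about infinite times at fixed $N$.

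**Problem 1.** Does Theorem 2 hold for every $\sigma>0$?

**Problem 2.** How few populations suffice in Theorem 1?

## Appendix A

We write $\|\cdot\|$ for the supremum norm and $Z$ for a standard normal variable.

### A.1. Gaussian averages

Write $F(v,v',c)$ and $D(v,v',c)$ for the averages of Section 3 over a centered Gaussian pair $(Z_1,Z_2)$ with variances $v,v'$ and covariance $c$. Put $f(v)=F(v,v,v)$ and $f_1(v)=D(v,v,v)$.

**Lemma A.1.**

1. *$F$ and $D$ are Lipschitz, $F$ is odd in $c$, and $\partial_cF=D\in(0,1]$. Moreover, $F$ is convex in $c\ge0$.*
2. *$|F-c|\le C\max(v,v')^2$, $\ |F|\le|c|/\sqrt v$, and $D\le1/\sqrt v$.*
3. *$f$ increases, $f(v)/v$ decreases strictly from $1$ to $0$, and $f_1$ decreases strictly to $0$. Also $f(v)<vf_1(v)$ for $v>0$.*
4. *For $v,v'$ in a compact subset of $(0,\infty)$ there is $\beta<1$ such that, with $\varrho=c/\sqrt{vv'}\ge0$,*
$$F/\sqrt{f(v)f(v')}\le\beta\varrho+(1-\beta)\varrho^3 .$$

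**Proof.** (1) Gaussian integration by parts along a segment of covariance matrices gives the Lipschitz bounds. It also gives $\partial_cF=D$ and $\partial_cD=\mathbb E\,\phi''(Z_1)\phi''(Z_2)$. The function $\phi''$ is odd and has one sign on $(0,\infty)$. For $c\ge0$ and $x,y>0$, the Gaussian density at $(x,y)$ is at least that at $(x,-y)$. Hence $\partial_cD\ge0$ for $c\ge0$.

(2) The first bound follows from $|\phi(x)-x|\le C|x|^3$. Since $\phi$ is odd and 1-Lipschitz, $|\mathbb E[\phi(Z_2)\mid Z_1]|\le|cZ_1|/v$, which gives the second. For the third, $D\le\mathbb E\,\phi'(Z_1)\le(2\pi v)^{-1/2}\int\phi'$.

(3) On $(0,\infty)$ the function $\phi$ increases, while $\phi(x)/x$ and $\phi'(x)$ are nonincreasing from $1$ to $0$. The last assertion is the Gaussian Poincaré inequality, which is strict for nonlinear functions.

(4) Expand $\phi(\sqrt vZ)/\sqrt{f(v)}$ in orthonormal Hermite polynomials, with coefficients $a_m(v)$. Only odd $m$ occur, and $a_1(v)^2\le\beta<1$ on the compact set. The left side equals

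$$\sum_m a_m(v)a_m(v')\varrho^m\le\sum_m\tfrac12\big(a_m(v)^2+a_m(v')^2\big)\varrho^m\le\beta\varrho+(1-\beta)\varrho^3 .\qquad\blacksquare$$

### A.2. Filters and sources

Let $\psi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi_n(a)=\sqrt n\,w_n(n+a\sqrt n)$ and

$$\bar S_n(t,s)=e^{-(t-s)^2/4n}\,\Phi\Big(\frac{t+s-2n}{\sqrt{2n}}\Big).$$

In the stationary case, omit the factor $\Phi$.

**Lemma A.2.** *As $n\to\infty$, we have $\psi_n\to\psi$ and $\psi_n'\to\psi'$ in $L^1\cap L^2$. Also $\|S_n-\bar S_n\|\to0$, and the Lipschitz constant of $S_n$ tends to zero. For fixed $n$, we have $0\le S_n\le1$, $S_n(t,t)\to1$ as $t\to\infty$, and $S_n(t,s)\to0$ uniformly as $|t-s|\to\infty$.*

**Proof.** On $a>-\sqrt n$,

$$\psi_n(a)=c_n(1+a/\sqrt n)^{n-1}e^{-a\sqrt n},\qquad \psi_n'(a)=-\frac{a+n^{-1/2}}{1+a/\sqrt n}\,\psi_n(a),$$

where $c_n\to(2\pi)^{-1/2}$. For $j=1,2$, the functions $(1+a/\sqrt n)^{n-j}e^{-a\sqrt n}$ are log-concave and converge to $e^{-a^2/2}$. For large $n$ they therefore have a common exponentially decaying majorant, and dominated convergence applies.

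The other assertions follow by Cauchy–Schwarz from

$$S_n(t,s)=\|w_n\|_2^{-2}\int w_n(t-u)w_n(s-u)\,du,$$

where the integral is over $(0,\infty)$, or over $\mathbb R$ in the stationary case. Replacing $\psi_n$ by $\psi$ in this formula gives $\bar S_n$. ∎

**Lemma A.3.** *Suppose each population $a$ is prescribed a sum $\Sigma_a$ of at most four terms $m\mathcal L^nF[G_b]$ or $mS_n$. Suppose the pairs $(m,n)$, with $m>0$, come from a fixed finite list, that $n\ge3$ for sources, and that $m$ is an integer when $n=1$. For $\sigma\in(0,1)$, adding boundedly many populations per term gives a profile for which*

$$\|G_a-\Sigma_a\|\le C\sigma,\qquad k_a\le\sum m\,\mathcal L^n\big(D[G_b]k_b\big)+C_\sigma e_{1/2}.$$

*The last sum runs over the terms that are not sources. The constants depend only on $\phi$, the list and, for $C_\sigma$, on $\sigma$. Each row has at most four nonzero entries, taken from a finite set of rationals determined by the list and $\sigma$.*

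**Proof.** A term with $n=1$ is a direct connection.

For $n\ge2$, insert $n-1$ populations in series, joined by weights one. Use a rational entry weight $\rho\in[\sigma/2,\sigma]$ and the exit weight $m'/\rho$, with $m'\in[m-\sigma,m]$ positive and rational. By Lemma A.1(2) and induction, the covariance of the $j$th inserted population and its image under $F$ both equal $\rho\mathcal L^jF[G_b]+O(\sigma^2)$. The chain thus contributes $m\mathcal L^nF[G_b]+O(\sigma)$.

For a source, take a population without inputs. It has $F[G]=\sigma^2\mathcal N+O(\sigma^4)$ and $k=e_1$. Attach a chain realizing $\mathcal L^{n-1}$, with a rational entry weight $\rho\in[1/(2\sigma),1/\sigma]$. Choose a rational exit weight whose product with $\rho\sigma^2$ is within $\sigma$ of $m\|w_n\|_2^{-2}$. The same estimate applies.

For the bound on $k_a$, iterate (3) along each chain. Use $D\le1$, $m'\le m$ and $\mathcal Le_{1/2}\le4e_{1/2}$. ∎

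## Appendix B

### B.1. A recursion for $2\times2$ covariances

By Lemma A.1(3), for $q\ge0$ the map $v\mapsto2f(v)+q$ has a unique positive fixed point $v(q)$. It is continuous, strictly increasing and unbounded in $q$. The iterates converge to it monotonically. By Dini's theorem, the convergence is uniform for bounded $q$ and initial values in compact subsets of $(0,\infty)$.

Since $2f_1(v(0))>2f(v(0))/v(0)=1$, there is a unique $\theta>0$ with

$$2f_1(v(2\theta))=1.$$

Put $c_*=f(v(0))/2$.

For $2\times2$ covariance matrices $H_0$ and $A$, set $\Gamma_0=0$ and, for $1\le l\le r=r_1+r_2$,

$$H_l=2F[H_{l-1}]+1_{l\le r_1}A,\qquad \Gamma_l=2D[H_{l-1}]_{12}\,\Gamma_{l-1}+1_{l\le r_1}.\tag{7}$$

Let $Y(H_0,A)=F[H_r]_{12}$ and $Y'(H_0,A)=D[H_r]_{12}\Gamma_r$. Thus $Y'=\partial Y/\partial A_{12}$. Write $\mathbf I$ for the identity and $\mathbf 1$ for the matrix of ones.

**Lemma B.1.** *Given $\epsilon\in(0,\theta)$ and $Q\ge2\theta$, there are $r_1,r_2\ge1$ such that:*

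1. *$Y(\mathbf I,(x+\theta)\mathbf 1)\ge\frac32c_*$ for $\theta+\epsilon\le x\le Q$;*
2. *$Y(\mathbf I,(x+\theta)\mathbf 1)\le\epsilon/2$ for $0\le x\le\theta-\epsilon$;*
3. *$|Y|$ and $Y'$ are at most $\epsilon/2$ at $(\mathbf I,X+\theta\mathbf I)$, for every covariance matrix $X$ with diagonal entries at most $Q$.*

**Proof.** Changing the sign of $X_{12}$ leaves $|Y|$ and $Y'$ unchanged, so we may assume all entries are nonnegative. In each case the diagonal entries of $H_{r_1}$ lie in $[\theta,V]$, where $V=2+Q+\theta$. During the last $r_2$ steps they stay in a fixed compact subset of $(0,\infty)$, and they tend uniformly to $v(0)$. Lemma A.1(4) gives the following fact.

> $(*)$ If the correlation of $H_{r_1}$ is bounded away from one, then $Y\to0$ as $r_2\to\infty$, uniformly in $r_1$ and $A$.

*Part 3.* Let $A(u)=X+u\mathbf 1+(\theta-u)\mathbf I$ for $0\le u\le\theta/2$. Then $H_{r_1}-\frac\theta2\mathbf I$ is positive semidefinite, so the correlation of $H_{r_1}$ is at most $1-\theta/(2V)$. The diagonals do not depend on $u$. By Lemma A.1(1) and induction, $Y(\mathbf I,A(u))$ is nonnegative and convex in $u$. Hence

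$$Y'(\mathbf I,A(0))\le(2/\theta)\,Y(\mathbf I,A(\theta/2)),$$

and $(*)$ proves part 3 for large $r_2$.

*Part 2.* In parts 1 and 2, $H_l$ has equal diagonal entries $v_l$ and off-diagonal entry $v_l-\Delta_l$, where

$$\Delta_0=1,\qquad\Delta_{l+1}=2\int_{v_l-\Delta_l}^{v_l}D(v_l,v_l,c)\,dc.\tag{8}$$

For $x\le\theta-\epsilon$, the number $2f_1(v(x+\theta))$ exceeds one by a fixed amount. So there are $l_0$ and $\delta_0>0$, independent of $x$ and $r_1$, such that $2D(v_l,v_l,c)\ge1$ whenever $l_0\le l<r_1$ and $v_l-\delta_0\le c\le v_l$. For these $l$ we get $\Delta_{l+1}\ge\min(\Delta_l,\delta_0)$. Each of the first $l_0$ steps loses at most a fixed factor, because $D>0$. Thus $\Delta_{r_1}$ is bounded below uniformly, and $(*)$ applies.

*Part 1.* Fix $r_2$ so large that parts 2 and 3 hold and $f(v_r)\ge\frac74c_*$, for all $r_1$. For $x\ge\theta+\epsilon$, the number $2f_1(v(x+\theta))$ is below one by a fixed amount. By (8), $\Delta_{l+1}\le2f_1(v_l)\Delta_l$, so $\Delta_{r_1}\to0$ uniformly as $r_1\to\infty$. Finally, $Y\ge f(v_r)-2^{r_2}\Delta_{r_1}$. ∎

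### B.2. The detector

Given covariances $G_0,\dots,G_r$, define a positive linear operator $\mathcal T$ by

$$\xi_0=0,\qquad\xi_l=2\mathcal L\big(D[G_{l-1}]\xi_{l-1}\big)+1_{l\le r_1}\xi,\qquad\mathcal T\xi=\mathcal L^{n_2}\big(D[G_r]\xi_r\big).$$

**Proposition B.2.** *Given $\epsilon$ and $Q$ as above, there are $r_1,r_2,n_1,n_2,n_3$ and $\delta,T>0$ with the following property. Let $X$ be a $\delta$-Lipschitz covariance with $\|X\|\le Q$, and suppose (5) holds with input $X$ and errors at most $\delta$. Then $\mathcal T1\le T$, and for $t,s\ge T$:*

1. *if $X(t,t)\ge\theta+\epsilon$, then $W(t,t)\ge c_*$;*
2. *if $X(t,t)\le\theta-\epsilon$, then $W(t,t)\le\epsilon$;*
3. *if $|t-s|\ge T$, then $|W(t,s)|\le\epsilon$ and $\mathcal T1(t,s)\le\epsilon$.*

**Proof.** Take $r_1,r_2$ from Lemma B.1. Below, $C_1$ denotes constants depending only on $\phi,r_1,r_2,Q$. Write $X|_{t,s}$ for the $2\times2$ restriction of a kernel, and put $A=X+\theta S_{n_3}$. Given a small $\zeta>0$, use Lemma A.2 to make the following choices in order.

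- Choose $n_1$ so that $S_{n_1}$ is $\zeta$-Lipschitz. Choose $T_1$ so that $S_{n_1}|_{t,s}$ is within $\zeta$ of $\mathbf I$ when $t,s,|t-s|\ge T_1$.
- Choose $n_2$ so that independent variables $u,v$ of density $w_{n_2}$ satisfy $u,v\le2n_2$ and $|u-v|\ge T_1$ with probability at least $1-\zeta$. Call this event $\mathcal E$.
- Choose $n_3$ and $\delta\le\zeta$ so that $A$ is $(\zeta/n_2)$-Lipschitz. Define $T_3\ge T_1$ for $S_{n_3}$ as $T_1$ was defined for $S_{n_1}$, and take $T\ge T_3+2n_2+2^r$.

Since $D\le1$, we have $\mathcal T1\le2^r\le T$.

Run (7) at each $(t,s)$, starting from $S_{n_1}|_{t,s}$ with input $A|_{t,s}$. The resulting kernels $H_l$ and $\Gamma_l$ are $C_1\zeta$-Lipschitz. For every kernel $V$ we have $\|\mathcal LV-V\|\le2\operatorname{Lip}V$. Induction on $l$, with $\xi=1$, therefore gives

$$\|G_l-H_l\|+\|\xi_l-\Gamma_l\|\le C_1\zeta.$$

So, up to $C_1\zeta$, the numbers $W(t,s)$ and $\mathcal T1(t,s)$ are the expectations of $Y$ and $Y'$ at

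$$\big(S_{n_1}|_{t-u,s-v},\ A|_{t-u,s-v}\big).$$

If $t=s\ge T$, then on $\mathcal E$ this pair is within $C_1\zeta$ of $(\mathbf I,(X(t,t)+\theta)\mathbf 1)$. If $t,s,|t-s|\ge T$, then on $\mathcal E$ it is within $C_1\zeta$ of $(\mathbf I,X|_{t-u,s-v}+\theta\mathbf I)$. The functions $Y$ and $Y'$ are bounded and Lipschitz. Taking $\zeta$ small, the claims follow from Lemma B.1. ∎

## Appendix C

### C.1. Gates and the clock

Put

$$R(\tau)=\alpha\int_{-\infty}^\tau\int_{-\infty}^\tau\psi(a)\psi(b)e^{-(a-b)^2/4}\,da\,db,$$

and fix $\alpha$ by $R(0)=\theta$. Then $R'>0$ and $R(\infty)=\alpha/\sqrt2>2\theta$.

Use the detector for $\epsilon=\kappa^4\le\theta/5$ and $Q=\alpha/\kappa$. Since $|F|\le1$, every $X_j$ is bounded by $Q$, and it is $\delta$-Lipschitz once $L$ is large. Take $\sigma_0$ so small that all errors in (4)–(6) are at most $\min(\delta,\kappa^2)$. Proposition B.2 then applies to every detector. Because $\epsilon\le\theta/5$,

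$$q_j\ge2\theta\ \Rightarrow\ j^\sharp\text{ is high},\qquad j\text{ is not high}\ \Rightarrow\ j^\sharp\text{ is low}.\tag{9}$$

Let $\omega=1/100$. For a gate of delay $\ell$, the *window* of $t$ is $[t-\ell-\omega L,\,t-\ell+\omega L]$.

**Proposition C.1.** *For $\kappa$ small and then $L$ large, every gate has the following properties.*

1. *If it is closed throughout the window of $t$, then $q(t)\le\theta/2$. If it is open throughout that window and $t\ge2\ell+\omega L$, then $q(t)\ge2\theta$.*
2. *In the solution from rest, it is low for $t\le2\ell-\omega L$.*
3. *Suppose its only input is itself. In the solution from rest, there are times $t_m$ with $|t_1-2\ell|\le\omega L/2$ and $|t_{m+1}-t_m-\ell|\le\omega L/2$. Except within $\omega L/2$ of these times, the gate is low before $t_1$ and alternately high and low on the later intervals.*

**Proof.** Here $C$ depends only on $\phi$. Put $U=\kappa^{-1}F[G_{u_i}]$. Call $(t,s)$ *regular* if $|t-s|\ge T$ and neither time lies in $[0,T]$. We claim that, at regular pairs,

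$$\begin{aligned}|U|&\le S_\ell+C\kappa&&\text{always},\\ |U|&\le C\kappa&&\text{if the gate is closed at }t\text{ or at }s,\\ |U-S_\ell|&\le C\kappa&&\text{if it is open at both}.\end{aligned}\tag{10}$$

From rest, $U=S_\ell=0$ if one time is negative. In the stationary case we may translate both times. So assume $t,s\ge T$.

Proposition B.2(3) gives $|G_{u_i}(t,s)|\le\kappa S_\ell(t,s)+4\kappa^2$, and $|F|\le|c|$ yields the first line. If the gate is closed at $t$, then $G_{u_i}(t,t)\ge c_*/(2\kappa^2)$, and $|F|\le|c|/\sqrt v$ yields the second. If it is open at both times, then $G_{u_i}|_{t,s}$ is within $4\kappa^2$ of $\kappa S_\ell|_{t,s}$, and the first bound of Lemma A.1(2) yields the third.

For a bounded symmetric kernel $V$, define

$$\mathcal MV(t)=\alpha\iint\psi(a)\psi(b)\,V\big(t-\ell-a\sqrt\ell,\ t-\ell-b\sqrt\ell\big)\,da\,db.$$

Then $\sqrt\ell\,(\mathcal MV)'$ is the same integral with $2\psi'(a)$ in place of $\psi(a)$. The functions $q$ and $\sqrt\ell\,q'$ are given by these formulas with $V=U$ and $\psi_\ell$ in place of $\psi$.

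We have $|U|\le1/\kappa$. For fixed $\kappa$, three errors therefore tend to zero uniformly as $L\to\infty$: the error from replacing $\psi_\ell$ by $\psi$, the contribution of times outside the window, and the contribution of irregular pairs. For the last, note that irregular pairs occupy three strips of width $O(T/\sqrt L)$ in the $(a,b)$-plane.

Write $q\approx\tilde q$ for $|q-\tilde q|+\sqrt\ell\,|q'-\tilde q'|\le C\kappa$. Let $\chi$ be a step function with values in $\{0,1\}$. Suppose that in the window of $t$, outside an interval of length $\kappa\sqrt\ell$, the gate is open where $\chi=1$ and closed where $\chi=0$. Then (10) gives

$$q\approx\mathcal M\big((\chi\otimes\chi)\bar S_\ell\big)\quad\text{at }t.\tag{11}$$

The exceptional interval contributes $O(\kappa)$ by the first line of (10). That line also gives $q\le\mathcal M\bar S_\ell+C\kappa$ without any hypothesis.

From rest, a Gaussian integral gives $\mathcal M\bar S_\ell(t)=R_0((t-2\ell)/\sqrt\ell)$, where $R_0=(\alpha/\sqrt2)\Phi$. In the stationary case $\mathcal M\bar S_\ell=\alpha/\sqrt2$. Parts 1 and 2 follow.

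For part 3, note that each of $R_0(\tau)$, $R(\tau)$ and $R(-\tau)$ has nonvanishing derivative and crosses $\theta$ inside a fixed interval $(-\tau_0,\tau_0)$. Suppose that $q$ is $\approx$ one of these functions of $\tau=(t-t_*)/\sqrt\ell$, on an interval containing $|\tau|\le\tau_0$. For small $\kappa$, the function $q$ then crosses $\theta$ exactly once there, at a point with $|\tau|<\tau_0$. Outside an interval of length $C\epsilon\sqrt\ell\le\kappa\sqrt\ell$ around the crossing, the gate is high on one side and low on the other. Call such a crossing a *switch*.

By part 2, the gate is open on the window of every $t\le11\ell/4$. So (11) gives a first switch $t_1$ with profile $R_0$.

Suppose the states are known up to $t_m+\ell/2$. For $t\in[t_m+\ell/2,\,t_m+5\ell/4]$, the window contains no switch other than possibly $t_m$. On this window the factor $\Phi$ in $\bar S_\ell$ is $1-o(1)$. Thus (11) gives

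$$q\approx R\big(\pm(t-t_m-\ell)/\sqrt\ell\big).$$

This produces one switch $t_{m+1}$, in the opposite direction, with $|t_{m+1}-t_m-\ell|\le\tau_0\sqrt\ell$. For $t\in[t_m+5\ell/4,\,t_m+7\ell/4]$, the window lies between the two switches, and part 1 applies. The states are now known beyond $t_{m+1}+\ell/2$, which completes the induction. ∎

### C.2. Stationary solutions

In a stationary solution every $q_j$ is constant. By Proposition C.1(1), closed gates are low and open gates are high.

**Proposition C.2.** *Every finite circuit has a stationary solution. Suppose values $0,1$ are assigned to the gates, weak copies inheriting the value of their gate, so that each value is the NOR of the input values. Then some stationary solution has the gates of value $1$ high and the others low.*

**Proof.** Every cycle of the profile passes through some $u_i$ or through $o$. On the right side of (2), replace $F[G_{u_i}]$ and $F[G_o]$ by stationary covariances $C_i$ and $C_o$ bounded by one. The equations then determine all $G_a$ successively. Let $\Theta(C)=(F[G_{u_i}],F[G_o])$.

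The map $\Theta$ is continuous for locally uniform convergence. By (2), its values have a common Lipschitz constant. The tuples with this Lipschitz bound form a compact convex set, so the Schauder–Tychonoff theorem gives a fixed point.

For the second assertion, require also that the variance of $(\alpha/\kappa)\mathcal L^{\ell_i}C_i$ be at least $2\theta$ for value $1$, and at most $\theta/2$ for value $0$. This defines a closed convex subset, which contains a tuple of constants. The covariance estimates of Lemma A.3, Proposition B.2 and Proposition C.1(1) use only that the kernels entering the filters are covariances bounded by one. They therefore apply with the $C_j$ as inputs. Together with (9), they show that $\Theta$ preserves the subset. ∎

## Appendix D

### D.1. The circuit contracts perturbations

**Lemma D.1.** *For $\kappa$ small and then $L$ large, there is $\mu\in(0,1/2]$, independent of $\sigma$ and of the circuit, with the following property. For both kinds of solution, $k_a\le C_\sigma e_\mu$ for every population $a\ne o$.*

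**Proof.** Put $\xi^i=(\alpha/\kappa)\mathcal L^{\ell_i}(D[G_{u_i}]k_{u_i})$ and $\xi^{i^\sharp}=\frac23\xi^i$. Let $\mathcal T_j$ be the operator of the detector of $j$. Applying Lemma A.3 along (5) and then (4) gives

$$\xi^i\le\alpha\kappa^{-3}\mathcal L^{\ell_i}\sum_{j\in P_i}\mathcal T_j\xi^j+C_\sigma e_{1/2}.\tag{12}$$

Let $\mathcal R_i=\alpha\kappa^{-3}\mathcal L^{\ell_i}\sum_{j\in P_i}\mathcal T_j$. The kernel $\mathcal T_je_0$ vanishes outside the quadrant. By Proposition B.2, it is at most $\kappa^4$ at regular pairs and at most $T$ everywhere. Hence $\mathcal R_ie_0\le3\alpha\kappa+o(1)\le1/4$.

The operator $\mathcal R_i$ integrates $\xi(t-u,s-v)$ against a positive measure in $u,v\ge0$ that depends on $(t,s)$. Replacing each $D$ by one dominates this measure by a fixed finite combination $\nu$ of the densities $w_n\otimes w_n$. On the quadrant, therefore,

$$\mathcal R_ie_\mu/e_\mu\le\tfrac14+\int\big(e^{\mu(u+v)}-1\big)\,d\nu\le\tfrac12$$

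for small $\mu$.

The quantity $m(\tau)=\sup_i\sup_{[0,\tau]^2}\xi^i/e_\mu$ is finite, and (12) gives $m(\tau)\le m(\tau)/2+C_\sigma$. So $\xi^i\le2C_\sigma e_\mu$. By Lemma A.3 and (3), the bound passes to the detectors, the $u_i$ and the auxiliary populations in boundedly many steps. ∎

### D.2. The readout

**Proposition D.2.** *There are integers $g,g'$, depending only on $\phi$, such that the following holds for both kinds of solution when $g'\kappa^4\le1$.*

1. *If $z$ is high at all large times, then $\lambda\le-\mu$.*
2. *If $z$ is low on a union of nonoverlapping intervals of length $2$ with lower density at least $1/3$, then $\lambda\ge1$.*

**Proof.** We first prove part 2, which fixes $g$. Suppose $z$ is low at $t,s\ge T$. Let $(Z_1,Z_2)$ be centered Gaussian with covariance $G_o|_{t,s}$. From (6) and $\|w_1(\cdot+u)-w_1\|_1\le2|u|$, we obtain

$$\operatorname{Var}Z_1\le g+2,\qquad\operatorname{Var}(Z_1-Z_2)\le4g|t-s|^2+8.$$

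Šidák's inequality [13] states that $\mathbb P(|V_1|\le1,|V_2|\le1)\ge\mathbb P(|V_1|\le1)\,\mathbb P(|V_2|\le1)$ for every centered Gaussian pair. Apply it to $Z_1$ and $Z_1-Z_2$. Since $\phi'\ge\phi'(2)$ on $[-2,2]$, this gives

$$D[G_o](t,s)\ge\frac{c}{\sqrt g\,(1+\sqrt g\,|t-s|)},$$

with $c>0$ depending only on $\phi$.

By (3), $K(t,s)=e^{t+s}k_o(t,s)$ is at least one on the quadrant and nondecreasing in each variable. If $z$ is low on $[t-1,t+1]\subset[T,\infty)$, then

$$K(t+1,t+1)\ge g\int_t^{t+1}\!\!\int_{u-1}^uD[G_o](u,v)K(u,v)\,dv\,du\ge c\log(1+\sqrt g)\,K(t-1,t-1).$$

Choose $g$ with $c\log(1+\sqrt g)\ge e^{24}$. There are at least $(1/6-o(1))t$ such intervals before time $t$. Hence $\log K(t,t)\ge(4-o(1))t$, and $\lambda\ge1$.

For part 1, choose $g'$ with $g'c_*-1\ge64g^2$. Suppose $z$ is high after $t_0\ge T$. Then Lemma A.1(2) gives $gD[G_o]\le1/8$ on the quadrant outside $[0,t_0]^2$. On that square $k_o$ is bounded. Using Lemma D.1, we get

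$$k_o\le\tfrac18\mathcal Lk_o+C'e_\mu$$

for some finite $C'$. Since $\mathcal Le_\mu\le4e_\mu$, it follows as before that $k_o\le2C'e_\mu$. With Lemma D.1, this gives $\lambda\le-\mu$. ∎

## Appendix E

In this appendix time is measured in units of $L$. The notation $i\leftarrow(j,j')$ lists the inputs of gate $i$. Delays equal one unless stated otherwise.

Let $\mathsf c\leftarrow\mathsf c$ be a clock of delay $10$, and put $s_m=t_{2m-1}$. By Proposition C.1(3), in the solution from rest, $|s_1-20|\le\omega$ and $|s_{m+1}-s_m-20|\le\omega$. Relative to $s_m$, the clock is high on $[\omega,10-\omega]$ and low on $[-10+\omega,-\omega]\cup[10+\omega,19]$.

### E.1. Proof of Theorem 1

Stationary solutions exist by Proposition C.2. In any of them $\mathsf c$ is not high, since it would then be closed and hence low. By (9), $\mathsf c^\sharp$ is low. In the solution from rest, Proposition C.1(1) and (9) show that $\mathsf c^\sharp$ is high on $s_m+[\frac12,\frac{19}2]$.

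For $M'$, take $z\leftarrow\mathsf c^\sharp$. Then $z$ is high in every stationary solution. From rest it is low on $s_m+[2,10]$ for all $m$. Apply Proposition D.2.

For $M''$, take

$$\mathsf c_1\leftarrow\mathsf c^\sharp,\qquad\mathsf c_{j+1}\leftarrow\mathsf c_j\quad(j<12),\qquad \mathsf y\leftarrow(\mathsf c^\sharp,\mathsf c_6,\mathsf c_{12}),\qquad z\leftarrow\mathsf y.$$

In a stationary solution the three inputs of $\mathsf y$ are low, so $z$ is low. From rest they are high on $s_m+[\frac12,\frac{19}2]$, $s_m+[7,15]$ and $s_m+[13,21]$ respectively. These intervals cover a half-line, so $z$ is eventually high. Apply Proposition D.2 again. ∎

### E.2. Simulation of Boolean networks

A *Boolean network* has finitely or countably many variables $x_j(m)$, with $x(0)=0$. Each $x_j(m)$ is a fixed conjunction of at most two literals in $x(m-1)$. The empty conjunction equals one.

**Lemma E.1.** *Given a Boolean network and a variable $x_*$, there is a circuit with seven gates per variable and two further gates, with the following property. Its solution from rest is ordered if $x_*$ is eventually $0$, and chaotic if $x_*$ is eventually $1$.*

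**Proof.** Take the clock and $\bar{\mathsf c}\leftarrow\mathsf c$. For each $j$, take a gate $\mathsf A_j$ and the gates

$$\mathsf E_j\leftarrow\mathsf A_j,\quad\mathsf E'_j\leftarrow\mathsf E_j,\quad\mathsf H_j\leftarrow(\mathsf A_j,\mathsf E'_j),\quad\mathsf B_j\leftarrow\mathsf H_j,\quad\mathsf B'_j\leftarrow\mathsf H_j,\quad\bar{\mathsf B}_j\leftarrow\mathsf B'_j.$$

The delays of $\mathsf B_j$ and $\mathsf B'_j$ are $17$ and $16$. The inputs of $\mathsf A_j$ are $\bar{\mathsf c}$, the gate $\bar{\mathsf B}_i$ for each literal $x_i$ in the rule for $x_j$, and the gate $\mathsf B_i$ for each literal $\neg x_i$.

We prove the following statement by induction on $m\ge1$.

> On $s_m+[\frac12,\frac{23}2]$, the pair $(\mathsf B_j,\bar{\mathsf B}_j)$ is (high, low) if $x_j(m-1)=1$, and (low, high) otherwise.

By Proposition C.1(2), $\mathsf B_j$ and $\mathsf B'_j$ are low until time $32-\omega$. This gives the case $m=1$.

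For the step, measure time from $s_m$ and apply Proposition C.1(1) repeatedly. Its condition $t\ge2\ell+\omega L$ holds in every use below. The gate $\bar{\mathsf c}$ is low on $[1+2\omega,11-2\omega]$ and high on $[-7,1-2\omega]\cup[11+2\omega,19]$.

Suppose $x_j(m)=1$. Then $\mathsf A_j$ is high on $[2+3\omega,12-3\omega]$, and $\mathsf E'_j$ is high on $[4+5\omega,14-5\omega]$. So $\mathsf H_j$ is low on $[3+4\omega,15-6\omega]$. The pair is therefore (high, low) on $[20+6\omega,32-8\omega]$.

Suppose $x_j(m)=0$. Then $\mathsf A_j$ is closed on $[-7,19]$, so it is low on $[-5,19]$. Next, $\mathsf E'_j$ is low on $[-1,19]$ and $\mathsf H_j$ is high on $[1,19]$. The pair is therefore (low, high) on $[20,34]$.

Both final intervals contain $s_{m+1}-s_m+[\frac12,\frac{23}2]$, which completes the induction.

Take $z=\mathsf H_*$. If $x_*$ is eventually $0$, the intervals $s_m+[-5,19]$ on which $\mathsf A_*$ is low cover a half-line, so $z$ is eventually high. If $x_*$ is eventually $1$, then $z$ is low on $s_m+[4,14]$ for all large $m$. Proposition D.2 finishes the proof. ∎

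### E.3. Proof of Theorem 2

The number of populations is at most a constant times the number of gates, and the profile is assembled from fixed pieces. It therefore suffices to construct circuits in polynomial time for parts 1 and 2, and effectively for part 3.

*Part 1.* We reduce from 3-SAT. For each variable take two gates, one per literal, each being the only input of the other. For the $l$th clause take a gate $\mathsf d_l$ whose inputs are the weak copies of its literals. Put

$$z_1\leftarrow\mathsf d_1,\qquad\bar z_l\leftarrow z_l,\qquad z_{l+1}\leftarrow(\bar z_l,\mathsf d_{l+1}),$$

and let $z$ be the last $z_l$.

A satisfying assignment gives consistent values to all gates, with value $1$ at $z$. Propositions C.2 and D.2 give an ordered stationary solution.

Now suppose the formula is unsatisfiable, and take any stationary solution. Call a literal *active* if its weak copy is not low. By (9), the gate of an active literal is high. The complementary gate is then low, so the complementary literal is not active. The active literals thus extend to an assignment, and some clause has no active literal. Its gate $\mathsf d_l$ is high. Hence $z_l$ and all later $z_{l'}$ are low, and the solution is chaotic by Proposition D.2.

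*Part 2.* Take a halting polynomial-space machine and an input. Encode configurations by bit strings, with the initial configuration encoded by zero and halting configurations fixed. Include a bit $x_*$ that equals one exactly in accepting configurations. The transition map $\mathsf S$ has a layered circuit of polynomial size and some depth $d\ge1$, in which each node is a conjunction of at most two literals from the preceding layer.

Regard all nodes as variables of a Boolean network, with input layer $x$ and output layer $y$. Add variables $b_1,\dots,b_d$, and use the rules

$$b_1(m+1)=1,\qquad b_{l+1}(m+1)=b_l(m),\qquad x_j(m+1)=b_d(m)\wedge y_j(m).$$

Then $x(m)=0$ for $m\le d$, and $x(m+1)=\mathsf S(x(m-d))$ for $m\ge d$. Hence

$$x(m)=\mathsf S^{\lfloor m/(d+1)\rfloor}(0).$$

The bit $x_*$ is eventually $1$ if the machine accepts, and always $0$ otherwise. Apply Lemma E.1.

*Part 3.* Take a Turing machine started on a blank one-sided tape. Modify it so that, on halting, it returns to square zero and sets a permanent flag $x_*$. Encode each square, including the state when the head is there, by a fixed number of bits that are initially zero.

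The next content of a square depends only on that square and its neighbors. Apply the construction of part 2 to these local rules, with a common depth $d$. Put square zero, the $b_l$, the two clock gates and the readout in the core, and put square $n$ in cell $n$. Assign each auxiliary chain to the part containing its target.

The resulting profile is self-similar and admissible, and its description is computable from the machine. By Lemma E.1, its solution from rest is chaotic if the machine halts and ordered otherwise. The halting problem is undecidable, so no algorithm distinguishes the two cases. ∎
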